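# A short proof of the fast generalization rates for distance metric learning

Claude

*Autonomous unpublished manuscript*

### One contraction at one radius

**Abstract**
Distance metric learning (DML) fits a Mahalanobis distance to the pairs formed from $N$ labeled examples. For a smooth loss and a strongly convex expected objective, Ye, Zhan and Jiang (2019) proved a dimension-free excess risk bound of order $1/N$. It improves to order $1/N^2$ when the sample is large and the optimal loss is small. Their proof controls two U-processes on dyadic shells, using McDiarmid's inequality and a Bousquet-type inequality. We give a short, self-contained proof that compares one process, on one ball, with the norm of a randomly signed sum of independent matrices. The only probabilistic inequalities taken as given are those of Jensen and Markov. We recover both bounds with constants no larger than the original ones, and remove their $\log\log N$ factors and the Lipschitz assumption on the regularizer. We also correct a misprint in the original sample size condition.

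**Keywords** Distance metric learning · Excess risk · Fast rates · Contraction principle

## 1 Introduction

Nearest neighbor and clustering methods depend on the distance used to compare instances, and DML chooses this distance from data. Its usual model is the squared Mahalanobis distance
$$\mathrm{Dis}_M^2(\mathbf x,\mathbf x')=(\mathbf x-\mathbf x')^\top M(\mathbf x-\mathbf x'),\qquad \mathbf x,\mathbf x'\in\mathbb R^d .$$
The matrix $M$ ranges over a convex set $\mathcal M$ of symmetric matrices, typically a bounded part of the positive semi-definite cone.

Let $\mathbf z_i=(\mathbf x_i,y_i)$, $i=1,\dots,N$, be i.i.d. examples, with $N\ge2$. Put $q_{ij}=1$ if $y_i=y_j$ and $q_{ij}=-1$ otherwise. For a threshold $\gamma$ and a loss $\ell$, the empirical and expected risks are
$$\epsilon_N(M)=\frac1{N(N-1)}\sum_{i\ne j}\ell\big(q_{ij}(\gamma-\mathrm{Dis}^2_M(\mathbf x_i,\mathbf x_j))\big),\qquad \epsilon(M)=\mathbb E\,\epsilon_N(M).$$
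Adding a regularizer $\Omega$ gives the objectives $\hat F=\epsilon_N+\Omega$ and $F=\epsilon+\Omega$. Let $\hat M$ and $M^*$ minimize them over $\mathcal M$. The quantity of interest is the *excess risk*
$$\mathcal E=F(\hat M)-F(M^*).$$

Theorem 1 of Ye et al. (2019) bounds $\mathcal E$ with high probability. This paper proves that theorem more simply, by means of three observations.

1. Since $\hat F$ is convex, one ball around $M^*$, of deterministic radius, suffices for each bound.
2. Contraction can be applied with a separate Lipschitz constant for each pair. These constants retain the information that the optimal loss is small, so the gradient at $M^*$ needs no separate analysis.
3. Symmetrization and contraction can be performed inside a hyperbolic cosine. Markov's inequality then gives the tail bound, and no concentration theorem for suprema is needed.

We review earlier work, state the bounds, and note their scope and their extension to ranking. Section 6 contains the proof, and Section 7 compares it with the original.

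## 2 Related work

For losses of a single example, Sridharan et al. (2009) obtained fast rates from strong convexity. Srebro et al. (2010) obtained them from smoothness, using the self-bounding property recalled in Eq. 1 below. Zhang et al. (2017) combined the two assumptions and reached $1/N^2$-type bounds, which are dimension-free for generalized linear losses. They start from a first-order optimality inequality, split off the gradient at the optimum, and treat the remainder by peeling.

For pairwise losses, the standard reduction to independent pairs is due to Hoeffding (1963), and Clémençon et al. (2008) used it for suprema. Ye et al. (2019) combined it with the scheme of Zhang et al. and an inequality of Rejchel (2015). Theirs is the only earlier proof of the theorem that we know. Later $1/N^2$-type results have different hypotheses. Li and Liu (2021) allow nonconvex pairwise losses, but require a sample size that grows with the dimension. Zhu et al. (2024) and Nguyen-Cung and Nguyen (2026) obtain dimension-free bounds for single-example losses through algorithmic stability or empirical curvature. In the present setting $\hat F$ may be flat and its minimizer unstable.

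The individual devices in our proof have precedents. The first-order inequality is that of Zhang et al. (2017). Replacing peeling by convexity is an idea of van de Geer (2007). Keeping a negative quadratic inside the supremum is the offset method of Liang et al. (2015). Lecué and Rigollet (2014) and Kanade et al. (2022) symmetrize and contract inside a Laplace transform, and are the closest to us in method. The contraction principle is due to Ledoux and Talagrand (1991, Theorem 4.12); see Meir and Zhang (2003) for a term-by-term comparison form. Controlling a Hilbert norm through its hyperbolic cosine follows Pinelis (1994). Our contribution is the choice of Lipschitz constants and test function that reduces the theorem to a single chain of inequalities, Eq. 11.

## 3 Distance metric learning analysis

### 3.1 Preliminaries

Norms and inner products are Frobenius. As in Ye et al. (2019), we assume the following, with positive constants $R$, $A$ and $\beta$.

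- Every $M\in\mathcal M$ satisfies $\|M\|\le R$.
- All instances satisfy $\|(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^\top\|\le A$.
- The loss $\ell:\mathbb R\to[0,\infty)$ is $\beta$-smooth, that is, $\ell'$ is $\beta$-Lipschitz.

For $\lambda>0$, we call $F$ $\lambda$-strongly convex if $F-\frac\lambda2\|\cdot\|^2$ is convex on $\mathcal M$.

To a pair of independent examples with label sign $q$ we attach
$$X=-q(\mathbf x-\mathbf x')(\mathbf x-\mathbf x')^\top,\qquad u=q\gamma+\langle X,M^*\rangle,\qquad G=|\ell'(u)|\,\|X\| .$$
The loss of $M^*+W$ on this pair is $\ell(u+\langle X,W\rangle)$, and $G$ is the norm of its gradient at $W=0$. Write
$$H=\beta A^2,\qquad \epsilon^*=\epsilon(M^*)=\mathbb E\,\ell(u),\qquad B=\sup G .$$
Smoothness and non-negativity give $0\le\ell(u-\ell'(u)/\beta)\le\ell(u)-\ell'(u)^2/(2\beta)$. Hence
$$\mathbb E\,G^2\le 2H\epsilon^* . \tag{1}$$

### 3.2 Excess risk bound for distance metric learning

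**Theorem 1** *In the setting above, let $F$ be $\lambda$-strongly convex and let $\hat F$ be convex. Fix $0<\delta<1$ and put $t=\log(1/\delta)$. With probability at least $1-2\delta$,*
$$\mathcal E\le\frac{384R^2H^2t}{\lambda N}+\frac{48H\epsilon^*t}{\lambda N}+\frac{24RBt}{N}. \tag{2}$$
*If $N\ge1536H^2t/\lambda^2$, then with probability at least $1-2\delta$,*
$$\mathcal E\le\frac{128H\epsilon^*t}{\lambda N}+\frac{48B^2t^2}{\lambda N^2}. \tag{3}$$

The original statement follows by comparing constants. It uses the integer $s=\lceil\log_22R+2\log_2N\rceil$, which must be at least 1 for the following to be defined:
$$C_1=16\sqrt2+8\sqrt{2\log(s/\delta)},\quad C_2=8\sqrt2+8\sqrt{\log(s/\delta)},\quad C_3=\tfrac{40}{3}B\log(s/\delta).$$

**Corollary 1** (Ye et al. 2019, Theorem 1) *Suppose also that $\Omega$ is $L$-Lipschitz. With probability at least $1-2\delta$,*
$$\mathcal E\le\max\left\{\frac{B+L}{N^2}+\frac{\beta A^2}{2N^4},\ \frac{4C_1^2R^2\beta^2A^4}{\lambda N}+\frac{C_2^2\beta A^2\epsilon^*}{\lambda N}+\frac{2RC_3}{N}\right\}. \tag{4}$$
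*Under the condition*
$$N\ge16\beta^2A^4C_1^2/\lambda^2, \tag{5}$$
*with probability at least $1-2\delta$,*
$$\mathcal E\le\max\left\{\frac{B+L}{N^2}+\frac{\beta A^2}{2N^4},\ \frac{2C_2^2\beta A^2\epsilon^*}{\lambda N}+\frac{2C_3^2}{\lambda N^2}\right\}. \tag{6}$$

*Proof* We have $C_1^2\ge128t$, $C_2^2\ge64t$ and $C_3\ge40Bt/3$. So the second entries of the maxima in Eqs. 4 and 6 dominate the bounds in Eqs. 2 and 3 term by term. Also, Eq. 5 implies $N\ge2048H^2t/\lambda^2$. □

**Remark 1** The sample size condition is printed in Ye et al. (2019, Eq. 6) with $A^2$ in place of $A^4$. This is a misprint: the condition derived in their proof is our Eq. 5. For $A\le1$ the printed condition implies Eq. 5. For large $A$ it is insufficient, as the Appendix shows.

**Remark 2** At fixed confidence and fixed $H$, $B$ and $\lambda$, Eq. 3 is $\mathcal O(1/N^2)$ whenever $\epsilon^*=\mathcal O(1/N)$. Neither this bound nor its sample size condition involves $R$, $L$, the dimension, or $\log\log N$.

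## 4 Applications of the analysis

The square and squared hinge losses are covered with $\beta=2$, and the logistic loss with $\beta=1/4$. The regularizer enters only through the convexity assumptions on $F$ and $\hat F$, and is never differentiated. Non-smooth penalties such as the entrywise $\ell_1$ norm are therefore allowed. So is $\mathrm{Tr}(M)-\log\det M$ on $\{M\succ0:\|M\|\le R\}$, although it is not Lipschitz there. In each of these cases, adding $\frac\lambda2\|M\|^2$ ensures the required strong convexity.

## 5 Analysis on the ranking problem

The proof uses only that the loss of a pair has the form $\ell(u+\langle X,W\rangle)$, with $X$ bounded in a Euclidean space. In linear ranking the loss is $\ell(\mathrm{sign}(y-y')\,\mathbf w^\top(\mathbf x-\mathbf x'))$. It has this form with $X=\mathrm{sign}(y-y')(\mathbf x-\mathbf x')$ and $u=\langle X,\mathbf w^*\rangle$.

**Theorem 2** *Consider regularized linear ranking over a convex subset of $\{\|\mathbf w\|\le R\}$, with $\|\mathbf x\|\le A$ and a non-negative $\beta$-smooth loss. If the expected objective is $\lambda$-strongly convex and the empirical objective is convex, then the conclusions of Theorem 1 hold with $H=4\beta A^2$.*

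**Remark 3** The ranking constants of Ye et al. (2019) satisfy $C_1^2\ge16\cdot128t$ and $C_2^2\ge4\cdot64t$, with $C_3$ unchanged. Their Theorem 2 thus follows in the same way as Corollary 1, again with $A^4$ in the sample size condition.

## 6 Proof of the Theorem

The difference $D=\epsilon-\epsilon_N$ equals $F-\hat F$ on $\mathcal M$. It is continuously differentiable on the space of symmetric matrices. Indeed, the gradient of a pair's loss at $M^*+W$ has norm at most $B+H\|W\|$, so we may differentiate under the expectation. For $r>0$ define
$$Z_r=\max_{\|W\|\le r}\Big\{\langle\nabla D(M^*+W),W\rangle-\frac\lambda2\|W\|^2\Big\}.$$

*Proof of Theorem 1* We use one deterministic and one probabilistic lemma, both proved below.

**Lemma 1** *We have $\mathcal E\le Z_{2R}$, and $\min\{\mathcal E,\lambda r^2/2\}\le Z_r$ for every $r>0$.*

**Lemma 2** *Fix $r>0$ and put*
$$\psi(x)=\min\Big\{\frac{x^2}{2\lambda},\,rx\Big\},\qquad a=\sqrt{\frac{96(H\epsilon^*+2H^2r^2)t}{N}},\qquad b=\frac{6Bt}{N}.$$
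*Then $Z_r\le\psi(a+b)$ with probability at least $1-2\delta$.*

For Eq. 2, take $r=2R$. Since $(a+b)^2\le a^2+2b(a+b)$,
$$\psi(a+b)=(a+b)^2\min\Big\{\frac1{2\lambda},\frac r{a+b}\Big\}\le\frac{a^2}{2\lambda}+2rb .$$
The last expression is the right side of Eq. 2, so the two lemmas give the claim.

For Eq. 3, let $\tau_0$ be its right side. Take any $\tau>\tau_0$ and choose $r$ with $\lambda r^2/2=\tau$. By the condition on $N$,
$$\psi(a+b)\le\frac{a^2+b^2}{\lambda}=\frac34\tau_0+\frac{384H^2t}{\lambda^2N}\,\tau\le\frac34\tau_0+\frac14\tau<\tau .$$
With probability at least $1-2\delta$, the lemmas give $\min\{\mathcal E,\tau\}<\tau$, that is, $\mathcal E<\tau$. Let $\tau\downarrow\tau_0$. □

*Proof of Lemma 1* Let $M=M^*+W$ lie on the segment from $M^*$ to $\hat M$, and let $0<\alpha<1$. Strong convexity gives
$$F(M)-F(M-\alpha W)\ge\alpha\Big[F(M)-F(M^*)+\frac\lambda2(1-\alpha)\|W\|^2\Big]. \tag{7}$$
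The convex function $\hat F$ is non-increasing along the segment toward its minimizer, so $\hat F(M)\le\hat F(M-\alpha W)$. Thus Eq. 7 remains true with $D$ in place of $F$ on the left. Dividing by $\alpha$ and letting $\alpha\to0$, we obtain
$$F(M)-F(M^*)\le\langle\nabla D(M),W\rangle-\frac\lambda2\|W\|^2\le Z_r\qquad\text{if }\|W\|\le r. \tag{8}$$

If $\|\hat M-M^*\|\le r$, which always holds for $r=2R$, take $M=\hat M$ to get $\mathcal E\le Z_r$.

Otherwise take the point $M$ with $\|W\|=r$. In Eq. 7, use $F(M-\alpha W)\ge F(M^*)$ and rearrange to get $F(M)-F(M^*)\ge\alpha\lambda r^2/2$. Letting $\alpha\to1$ and applying Eq. 8 gives $\lambda r^2/2\le Z_r$. □

*Proof of Lemma 2* We first compare $Z_r$ with a signed sum of independent matrices, and then bound that sum.

**Comparison.** For a pair of examples, define a function on the ball $\|W\|\le r$ and a matrix by
$$g(W)=\langle X,W\rangle\,\ell'(u+\langle X,W\rangle),\qquad V=\big(|\ell'(u)|+2\beta Ar\big)X .$$
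On $[-Ar,Ar]$, the function $x\mapsto\ell'(u+x)$ is $\beta$-Lipschitz and bounded in absolute value by $|\ell'(u)|+\beta Ar$. So $x\mapsto x\,\ell'(u+x)$ is Lipschitz there with constant $|\ell'(u)|+2\beta Ar$. Therefore
$$g(0)=0,\qquad|g(W)-g(W')|\le|\langle V,W-W'\rangle|,\qquad\|V\|\le G+2Hr. \tag{9}$$
We exploit this through the one-sign form of the Ledoux–Talagrand contraction principle, whose proof we include.

**Lemma 3** *Let $h,f,k$ be continuous real functions on the ball, with $f(0)=k(0)=0$ and $|f(W)-f(W')|\le|k(W)-k(W')|$ for all $W,W'$. Put $x_\pm=\max(h\pm f)$ and $y_\pm=\max(h\pm k)$. For every convex non-decreasing $\Phi:\mathbb R\to\mathbb R$,*
$$\Phi(x_+)+\Phi(x_-)\le\Phi(y_+)+\Phi(y_-).$$

*Proof* Replacing $k$ by $-k$ if necessary, assume $y_+\ge y_-$. Since $|f|\le|k|$, we have $x_\pm\le\max(h+|k|)=y_+$. If $x_+$ and $x_-$ are attained at $W$ and $W'$, then
$$x_++x_-\le h(W)+h(W')+|k(W)-k(W')|\le y_++y_- .$$
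Put $m=x_++x_--y_+$, so that $m\le y_-$. The points $x_\pm$ lie in $[m,y_+]$ and have the same sum as its endpoints. Hence $\Phi(x_+)+\Phi(x_-)\le\Phi(y_+)+\Phi(m)\le\Phi(y_+)+\Phi(y_-)$. □

Let $n=\lfloor N/2\rfloor$, so $n\ge N/3$. Fix $\eta>0$, to be chosen later, and put $\theta=n\eta/2$. Our test function is
$$\Phi(y)=\max\big\{\cosh(\theta\sqrt{2\lambda y}),\ \cosh(\theta y/r)\big\}\quad(y\ge0),\qquad\Phi(y)=1\quad(y<0).$$
Both entries of the maximum are power series in $y$ with non-negative coefficients, so $\Phi$ is convex and non-decreasing. The inverse of $\psi$ on $[0,\infty)$ is $y\mapsto\max\{\sqrt{2\lambda y},\,y/r\}$, so
$$\Phi(\psi(x))=\cosh(\theta x)\qquad(x\ge0). \tag{10}$$
Define the convex functional
$$J(f)=\Phi\Big(\max_{\|W\|\le r}\Big\{f(W)-\frac\lambda2\|W\|^2\Big\}\Big).$$

Permute the sample uniformly at random and group its first $2n$ examples into $n$ disjoint pairs. These pairs are i.i.d.; call their functions and matrices $g_i$ and $V_i$. Let $g_1',\dots,g_n'$ come from $n$ fresh independent pairs. Conditionally on the original sample, each of the shuffled pairs is uniform among its $N(N-1)$ ordered pairs. The conditional mean of $\frac1n\sum_i(g_i'-g_i)(W)$ is thus $\langle\nabla D(M^*+W),W\rangle$.

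With independent uniform signs $\sigma_i$ and $S=\frac2n\sum_i\sigma_iV_i$, we get
$$\begin{aligned}
\mathbb E\,\Phi(Z_r)&\le\mathbb E\,J\Big(\frac1n\sum_i(g_i'-g_i)\Big)&&\text{(Jensen)}\\
&=\mathbb E\,J\Big(\frac1n\sum_i\sigma_i(g_i'-g_i)\Big)&&\text{(exchange }g_i\text{ and }g_i')\\
&\le\mathbb E\,J\Big(\frac2n\sum_i\sigma_ig_i\Big)&&\text{(midpoint convexity of }J)\\
&\le\mathbb E\,J\big(\langle S,\cdot\rangle\big)&&\text{(Eq. 9 and Lemma 3)}\\
&\le\mathbb E\cosh\Big(\eta\Big\|\sum_i\sigma_iV_i\Big\|\Big)&&\text{(Eq. 10).}
\end{aligned} \tag{11}$$
In the fourth line, Lemma 3 is applied to one sign at a time, with $f=\frac2ng_i$, $k=\frac2n\langle V_i,\cdot\rangle$, and all other terms collected in $h$. The last line uses $\langle S,W\rangle-\frac\lambda2\|W\|^2\le\psi(\|S\|)$ for $\|W\|\le r$.

**The signed sum.** For matrices $P$ and $Q$ we have $\|P\pm Q\|^2=\|P\|^2+\|Q\|^2\pm2\langle P,Q\rangle$. Since $\cosh\sqrt{\cdot}$ is convex, the average of $\cosh\|P\pm Q\|$ for given norms is largest when $|\langle P,Q\rangle|=\|P\|\|Q\|$. Thus
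$$\tfrac12\big(\cosh\|P+Q\|+\cosh\|P-Q\|\big)\le\cosh\|P\|\cosh\|Q\| .$$
Applying this to each sign in turn bounds the last line of Eq. 11 by $\big(\mathbb E\cosh(\eta\|V\|)\big)^n$.

For $0\le x\le1$, the power series gives $\cosh2x\le1+2x^2+(\cosh2-3)x^4\le(1+x^2)^2$. Also $\cosh2y\le e^{2y^2}$ for all real $y$. By Cauchy–Schwarz,
$$\cosh(x+y)\le\sqrt{\cosh2x\,\cosh2y}\le(1+x^2)e^{y^2}.$$
Suppose $\eta B\le1$, and take $x=\eta G$ and $y=2\eta Hr$. By Eqs. 1 and 9,
$$\mathbb E\cosh(\eta\|V\|)\le e^{\eta^2v^2},\qquad\text{where } v=\sqrt{2H\epsilon^*+4H^2r^2} .$$
Hence $\mathbb E\,\Phi(Z_r)\le e^{n\eta^2v^2}$. Markov's inequality and Eq. 10 give
$$\Pr\{Z_r>\psi(a+b)\}\le\frac{e^{n\eta^2v^2}}{\cosh(\theta(a+b))}\le2\exp\Big(n\eta^2v^2-\frac{n\eta(a+b)}2\Big).$$

Choose $1/\eta=B+v\sqrt{n/t}$. Then $\eta B\le1$, and $n\ge N/3$ gives
$$2\eta v^2+\frac{2t}{n\eta}\le4v\sqrt{\frac tn}+\frac{2Bt}n\le a+b .$$
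The exponent above is therefore at most $-t$, and the probability is at most $2\delta$. □

## 7 Conclusion and discussion

Both fast rates follow from one tail bound, used at radius $2R$ for the first and at a radius set by the target accuracy for the second. The table compares this argument with the original one.

| | Ye et al. (2019) | This paper |
|---|---|---|
| Processes controlled | Two, by different arguments | One |
| Localization | A small ball, $s$ dyadic shells, union bounds | One ball for each bound |
| Contraction | Polarization, then two rounds of a cited lemma | One round, proved here |
| Concentration | McDiarmid's inequality and a Bousquet-type inequality for U-processes, both cited | Markov's inequality |
| Regularizer | Lipschitz | No regularity assumption |

Hoeffding's pairing and symmetrization appear in both proofs; here they are the first three lines of Eq. 11. We have not tried to optimize the numerical constants. Like the original, our sample size condition is quadratic in $H/\lambda$. Our argument never uses convexity of $\ell$ itself, and we do not address whether that assumption permits a weaker condition, a question raised by Zhang et al. (2017) for single-example losses.

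## Appendix

We show that Eq. 6 can fail if $A^4$ is replaced by $A^2$ in Eq. 5.

Take $d=1$, $\mathcal M=[0,1]$, $\gamma=1$, $\ell(u)=(u-1)^2$ and $\Omega(M)=LM$ with $L>0$. Let $\mathbf x=\sqrt N$ with probability $1/(2N)$ and $\mathbf x=0$ otherwise, and give the two points different labels. Then $R=1$, $A=N$, $\beta=2$, and
$$F(M)=c\,(NM-2)^2+LM,\qquad c=\frac1N\Big(1-\frac1{2N}\Big)\ge\frac1{2N}.$$
We may therefore take $\lambda=N$. Set $\delta=1/8$. The condition with $A^2$ reads $N\ge64C_1^2$, which holds for large $N$ because $C_1^2=\mathcal O(\log\log N)$. Fix such an $N$.

With probability $(1-\frac1{2N})^N\ge\frac12>2\delta$, every sampled instance is $0$. On this event $\hat F(M)=LM$, so $\hat M=0$. As $L\to0$, we have $M^*\to2/N$, and hence $B\to0$ and $\epsilon^*\to0$. The excess risk on the event tends to $4c\ge2/N$, while the right side of Eq. 6 tends to $1/N^2$. The bound therefore fails for all sufficiently small $L$.
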